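# A Farey Staircase of Design-Conditional Efficiency Bounds for Budgeted Causal Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $r$ of $n$ observations can enter a causal analysis, uniform-design double machine learning selects treated–control pairs without using outcomes and bounds the imbalance of the realised sample. We determine the best precision that any outcome-blind selection can guarantee for its realised sample. The model has $d\ge3$ covariates with continuous positive arm densities on a cube, Gaussian errors with known continuous variances, a Lipschitz baseline, and a Lipschitz treatment effect in a reproducing-kernel ball. Put $\rho_k=2k/\{2+(k-1)d\}$. For $k\ge2$ and $n^{\rho_{k+1}}\ll r\ll n^{\rho_k}$, the minimax variance for the average treatment effect is that of Neyman allocation with the local treated share restricted to fractions of denominator at most $k$. If the ratio of the two outcome variances is not constant, this bound has infinitely many phase transitions, whose exponents accumulate at $2/d$. We also find the exact limit of the shortest equal-tailed interval through every transition. For $r\ll n^{\rho_2}$, averaging coverage over a randomised selection restores the unrestricted Neyman bound. The steps therefore measure the exact cost of conditioning on the selected sample.

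## 1 Introduction

An observational database may hold far more records than an analysis can afford to use. If covariates and treatments are cheap to inspect but only $r$ of the $n$ outcomes can be used, choosing those units is a design problem. Qu, Xu and Zhang (2026) address it with uniform-design double machine learning (UD-DML). They place a low-discrepancy skeleton in the covariate space and give each anchor its nearest unused treated unit and control. For the sample actually selected, they bound representation error and imbalance simultaneously over a class of functions. Their root-$r$ limit theorem requires, among other conditions, matching radii of order $o_P(r^{-1/2})$.

Two features limit this construction. It always selects the arms in the ratio 1:1, although the noisier arm deserves more observations. Its radii are also at least of order $n^{-1/d}$, which confines the theory to $r=o(n^{2/d})$. Proposition 2 proves the latter statement when no principal component is discarded. We ask how far both limits can be relaxed while keeping a guarantee for the realised sample over the whole function class. The two improvements turn out to compete. Once the budget exceeds $n^{2/d}$ by a power of $n$, only finitely many allocation ratios remain usable.

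Existing theory offers two benchmarks. The first is Neyman allocation (Neyman, 1934), which governs efficient experiments and two-phase studies (Hahn, Hirano and Karlan, 2011; Armstrong, 2022; Harada and Taguri, 2025). Cytrynbaum (2026) implements rational assignment probabilities with matched $k$-tuples, but there the experimenter assigns treatment and may let $k$ grow. The second benchmark is conditional minimax inference, which trades worst-case bias against variance for given covariates (Sacks and Ylvisaker, 1978; Donoho, 1994; Kallus, 2020). Related work asks when pair matching removes enough bias for root-$n$ inference (Jin, 2026).

The closest work is Armstrong and Kolesár (2021), whose conditional criterion we adopt. For a given sample with Lipschitz regressions in both arms, they derive optimal intervals and show that a single match is asymptotically optimal in the irregular case. We also optimise over the sample, and we use the smaller treatment-effect class of Qu et al. The idea of keeping only unusually close pairs appears in Robins et al. (2008) and Gao and Han (2020). The latter also prove lower bounds by hiding an effect in an interpolated baseline, as we do. The rate $n^{-2/(d+2)}$ reached at the end of our staircase is not new: it is the rate of Robins et al. (2009) for one Lipschitz nuisance function and one without smoothness. To our knowledge, the sequence of efficiency constants that precedes it has not been identified before.

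The mechanism is a count of clusters. A Lipschitz baseline can absorb an effect of size $r^{-1/2}$ between units much farther apart than $r^{-1/2}$. Information therefore comes only from clusters of that diameter. As in a sparse random geometric graph (Penrose, 2003), the data contain on the order of $n^kr^{-(k-1)d/2}$ such clusters of size $k$. These can fill the budget only if $r\lesssim n^{\rho_k}$. A cluster of at most $k$ units has a treated share with denominator at most $k$, that is, a Farey fraction of order $k$.

The paper makes three contributions, all in the Gaussian model of Assumption 1. Theorem 1 gives the exact efficiency bound between consecutive thresholds, over all working samples and all estimators. Theorem 2 gives the exact interval length at each threshold, and its corollary gives the budget beyond which further outcomes have no first-order value. Theorem 3 shows that the steps disappear when coverage may be averaged over the selection.

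Section 2 states the model, the design and the bounds. Section 3 evaluates them in examples, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Design-Conditional Inference under a Fixed Budget

**Assumption 1.**

(i) The pairs $(X_i,W_i)\in[0,1]^d\times\{0,1\}$, with $d\ge3$, are i.i.d. with joint density $p_w(x)$. The functions $p_0,p_1$ are continuous and positive.

(ii) The outcomes are $Y_i=m(X_i)+W_i\tau(X_i)+\sigma_{W_i}(X_i)\varepsilon_i$. The $\varepsilon_i$ are i.i.d. standard normal and independent of the $(X,W)$ array. The functions $\sigma_0,\sigma_1$ are known, continuous and positive.

(iii) For known $L,H>0$, the pair $f=(m,\tau)$ belongs to
$$\mathcal F=\{(m,\tau):\ \mathrm{Lip}(m)\le L,\ \mathrm{Lip}(\tau)\le H,\ \|\tau\|_{\mathcal H}\le H\}.$$
Here $\mathcal H$ is the reproducing-kernel Hilbert space of a continuous kernel $\mathcal K$. Its Lipschitz members, denoted by $\mathcal H_0$, are uniformly dense in $C([0,1]^d)$.

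Part (iii) is a fixed-coordinate version of the conditions of Qu et al. Their balance bound uses a Lipschitz constant, and their integration bound also uses a kernel norm. Their mixture kernel has the required density property (Appendix A.10).

Write $p=p_0+p_1$ and $e=p_1/p$. The target is $\theta_n(f)=n^{-1}\sum_i\tau(X_i)$, which under unconfoundedness is the average treatment effect given the covariates. The reproducing property gives $\sup_{f\in\mathcal F}|\theta_n(f)-\int\tau p|=O_P(n^{-1/2})$. Its distance from the population effect is thus negligible in every result below.

Let $P_f$ be the law of the outcomes given the array. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. For a set $\mathcal S$ of units, consider all estimators that use the array and the outcomes in $\mathcal S$. Let $\ell(\mathcal S)$ be the infimum of those $\ell\ge0$ for which one such estimator satisfies
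$$P_f(\hat\theta-\theta_n>\ell)\le\alpha/2,\qquad P_f(\hat\theta-\theta_n<-\ell)\le\alpha/2\qquad\text{for all }f\in\mathcal F. \tag{1}$$
Let $R(\mathcal S)=\inf_{\hat\theta}\sup_{f\in\mathcal F}E_f(\hat\theta-\theta_n)^2$, and define
$$\ell_{n,r}=\min_{|\mathcal S|\le r}\ell(\mathcal S),\qquad R_{n,r}=\min_{|\mathcal S|\le r}R(\mathcal S).$$
These quantities bound every outcome-blind rule whose guarantee is conditional on the selected sample. Limits are taken along sequences with $r\le n$ and $r\to\infty$, and $a\ll b$ means $a/b\to0$.

The following standard facts, in the manner of Donoho (1994), reduce the problem to geometry. Put
$$\|f\|_{\mathcal S}^2=\sum_{i\in\mathcal S}\frac{\{m(X_i)+W_i\tau(X_i)\}^2}{\sigma^2_{W_i}(X_i)}.$$

**Lemma 1 (Finite-sample bounds).**

(a) If $f\in\mathcal F$ and $\|f\|_{\mathcal S}<z$, then $\ell(\mathcal S)\ge\theta_n(f)$.

(b) If $U>0$ and $Uf\in\mathcal F$, then $R(\mathcal S)\ge\theta_n(f)^2/(\|f\|_{\mathcal S}^2+10/U^2)$.

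(c) A linear estimator on $\mathcal S$ with worst-case absolute bias $\mathrm{b}$ and standard deviation $\mathrm{sd}$ gives $\ell(\mathcal S)\le \mathrm{b}+z\,\mathrm{sd}$ and $R(\mathcal S)\le\mathrm{b}^2+\mathrm{sd}^2$.

### 2.2 Matched-Block Causal Subsampling

A block of $a$ treated units and $b$ controls at $x$ costs $a+b$ outcomes. It estimates $\tau(x)$ with variance $\sigma_1^2(x)/a+\sigma_0^2(x)/b$. For $k\ge2$, minimise over integers to define
$$c_k^2(x)=\min_{a,b\ge1,\ a+b\le k}(a+b)\left\{\frac{\sigma_1^2(x)}a+\frac{\sigma_0^2(x)}b\right\},\qquad V_k=\{E\,c_k(X)\}^2. \tag{2}$$
Unrestricted Neyman allocation has treated share $s=\sigma_1/(\sigma_0+\sigma_1)$ and variance constant $V_\infty=[E\{\sigma_0(X)+\sigma_1(X)\}]^2$.

**Proposition 1 (Heights of the steps).** Under Assumption 1, let $\mathfrak F_k$ be the set of fractions in $(0,1)$ with denominator at most $k$. Then
$$c_k^2=(\sigma_0+\sigma_1)^2\left\{1+\min_{\pi\in\mathfrak F_k}\frac{(s-\pi)^2}{\pi(1-\pi)}\right\},\qquad V_\infty\le V_k\le\frac{k}{k-1}V_\infty, \tag{3}$$
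and the factor $k/(k-1)$ cannot be reduced. If $s$ takes a value with reduced denominator $k\ge3$, then $V_k<V_{k-1}$. If $s$ is not constant, this happens for every sufficiently large $k$.

The design that attains $V_k$ places its anchors where the data happen to form clusters. It uses a radius $\delta$ and a measurable budget density $u$, bounded away from zero and infinity. Let $(a(x),b(x))$ be the lexicographically first minimiser in (2), and put $j(x)=a(x)+b(x)$.

1. Consider an ordered tuple $B$ of distinct units whose first unit lies at $x_B=x$. Call it *eligible* if it consists of $a(x)$ treated units followed by $b(x)$ controls, all within distance $\delta$ of $x$. Let $\eta_n(x)\,dx$ be the expected number of eligible tuples with first unit in $dx$.
2. Accept each eligible tuple independently with probability $ru(x)/\{j(x)\eta_n(x)\}$. The accepted tuples are the *tight blocks of order $k$*, and their union is the working sample.
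3. Let $D_B$ be the treated mean minus the control mean in $B$. Form $\sum_B\beta_BD_B$, where
$$\beta_B=\frac{j(x_B)\,q_n(x_B)}{r\,u(x_B)} \tag{4}$$
and the target density is $q_n=p$. Post-stratify these weights on a slowly refining grid, as specified in Lemma 3.

We will take $\delta$ slightly smaller than $r^{-1/2}$ and $u$ proportional to $c_kp$. The construction uses $p_0$ and $p_1$ only to show that a good sample exists. The optimisation problems that define $\ell_{n,r}$ and $R_{n,r}$ do not involve them.

### 2.3 Efficiency Bounds and Their Transitions

For $k\ge1$, put
$$\rho_k=\frac{2k}{2+(k-1)d},\qquad \Lambda_k=\frac{n^k}{r^{1+(k-1)d/2}}=\left(\frac{n^{\rho_k}}{r}\right)^{1+(k-1)d/2}.$$
The exponents decrease from $\rho_1=1$ and $\rho_2=4/(d+2)$ to $2/d$. The ratio $\Lambda_k$ compares the supply of $k$-clusters with the budget.

**Theorem 1 (The staircase).** Let Assumption 1 hold. If $k\ge2$ and $n^{\rho_{k+1}}\ll r\ll n^{\rho_k}$, then
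$$rR_{n,r}\overset{p}{\to}V_k,\qquad \sqrt r\,\ell_{n,r}\overset{p}{\to}z\sqrt{V_k}.$$
If $r\ll n^{\rho_k}$ for every $k$, the same limits hold with $V_\infty$. In each case, both limits are attained by a linear estimator whose worst-case bias is $o_P(r^{-1/2})$.

On each step the best interval is asymptotically a Wald interval. Its length does not depend on the propensity score, the kernel, $L$ or $H$. Pairing is optimal for all variance functions on the top step, $n^{3/(d+1)}\ll r\ll n^{4/(d+2)}$. Every smaller budget exponent permits a strict improvement for suitable variances.

At a threshold, $k$-clusters are scarce and their shapes matter. For $w\in\{0,1\}^k$, $y\in(\mathbb R^d)^k$ and $t\ge0$, define
$$\Gamma(y)=\{g\in\mathbb R^k:|g_i-g_j|\le L|y_i-y_j|\ \text{for all }i,j\},\qquad J(x,t;w,y)=\min_{g\in\Gamma(y)}\sum_{j=1}^k\frac{(g_j+w_jt)^2}{\sigma^2_{w_j}(x)}.$$
This is the signal left in a cluster after the baseline has absorbed as much of the effect $t$ as it can. With $y_1=0$, the measure of cluster shapes at $x$ is
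$$\int\phi\,d\Pi_x=\frac1{k!}\sum_{w\in\{0,1\}^k}\prod_{j=1}^kp_{w_j}(x)\int\phi(w,y)\,dy_2\cdots dy_k.$$
For $\lambda>0$, a number $\mu\ge0$ and a measurable function $t\ge0$, put
$$F(t,\mu)=\mu+\lambda\int\!\!\int\{J(x,t(x);w,y)-k\mu\}_+\,d\Pi_x\,dx.$$
Let $\mathcal D_k$ consist of the pairs with $F(t,\mu)<\infty$ and, if $k\ge3$, with $t\le c_{k-1}\sqrt\mu$.

**Theorem 2 (The transitions).** Let Assumption 1 hold, let $k\ge2$, and suppose $\Lambda_k\to\lambda\in(0,\infty)$. Then
$$\sqrt r\,\ell_{n,r}\overset{p}{\to}G_k(\lambda):=\max\left\{\int tp:\ (t,\mu)\in\mathcal D_k,\ F(t,\mu)\le z^2\right\}. \tag{5}$$
The function $G_k$ is nonincreasing and tends to $z\sqrt{V_k}$ as $\lambda\to\infty$. For $k\ge3$, it tends to $z\sqrt{V_{k-1}}$ as $\lambda\to0$.

In (5), $t/\sqrt r$ is the least favourable effect and $\mu$ is the price of one outcome. An asymptotically optimal design takes the $k$-clusters whose signal exceeds their price $k\mu$. It spends any remaining budget on smaller tight blocks. For $k=2$ there are no useful smaller blocks, and the point where the price falls to zero can be computed.

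**Corollary 1 (End of the staircase).** Let Assumption 1 hold. Put $v=\sigma_0^2+\sigma_1^2$ and $h=[v/\{p\,e(1-e)\}]^{1/(d+1)}$, and let $\kappa_d$ be the volume of the unit ball. Define
$$\ell_n^*=\left\{\frac{(d+1)(d+2)z^2L^d(Eh)^{d+1}}{2\kappa_d\,n^2}\right\}^{1/(d+2)},\qquad r_n^*=\frac{(d+1)(d+2)z^2\,E(h)\,E(v/h)}{(\ell_n^*)^2}.$$
Then $\ell_{n,n}/\ell_n^*\overset p\to1$. Moreover, $\ell_{n,r}/\ell_{n,n}\overset p\to1$ if and only if $\liminf r/r_n^*\ge1$.

Since $r_n^*\asymp n^{4/(d+2)}$, a vanishing fraction of the outcomes gives the full-data interval length. Every sequence of budgets has a subsequence covered by Theorem 1, Theorem 2 or Corollary 1. The first-order behaviour of $\ell_{n,r}$ is therefore completely determined.

### 2.4 Randomisation and the Common Skeleton

Now let $\mathcal S$ be drawn at random without using outcomes, subject to $|\mathcal S|\le r$. Require (1) only after averaging over this draw, still conditionally on the array. Let $\ell_{n,r}^{\rm rand}$ be the infimum of the resulting half-lengths.

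**Theorem 3 (Randomisation removes the steps).** If Assumption 1 holds and $r\ll n^{\rho_2}$, then $\sqrt r\,\ell^{\rm rand}_{n,r}\overset p\to z\sqrt{V_\infty}$.

The lower bound here is the familiar Neyman bound. To attain it, we form many more than $r$ close pairs and sample their treated and control members separately. On step $k$, conditioning on the realised sample thus costs exactly the variance factor $V_k/V_\infty$.

The finite-sample bounds of Qu et al. are of the conditional, simultaneous kind studied in Theorem 1. Their central limit theorem concerns a fixed regression function under a calibration assumption, and our results do not contradict it. The next result locates its range of budgets.

**Proposition 2 (Reach of the common skeleton).** Let Assumption 1(i) hold and let $r/\log n\to\infty$. Run UD-DML with all $d$ principal components retained. There is $c>0$ such that, with probability tending to one, both of its maximal matching radii exceed $cn^{-1/d}$.

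The transport condition in Corollary 1 of Qu et al. requires $\sqrt r\,L_\tau$ times these radii to vanish, where $L_\tau$ is their Lipschitz constant for the effect. In this setting it therefore forces $r=o(n^{2/d})$ whenever $L_\tau$ stays away from zero. Their theorem then applies only below all the steps, where the efficiency bound is $V_\infty$. If their fitted propensities tend to $1/2$ and both selected arms reproduce the covariate law, their variance constant is $2E(v)\ge V_2\ge V_\infty$.

## 3 Worked Examples

Take $d=4$, $\sigma_0=1$, $\sigma_1=4$ and $r\asymp n^{\rho}$. The Neyman ratio is 4:1, and $\rho_k=k/(2k-1)$. Exact evaluation of (2) gives the following bounds.

| Budget exponent | Best usable block (treated : control) | Limit of $rR_{n,r}$ |
|---|---|---|
| $0<\rho<5/9$ | 4:1 | $25$ |
| $5/9<\rho<4/7$ | 3:1 | $76/3$ |
| $4/7<\rho<3/5$ | 2:1 | $27$ |
| $3/5<\rho<2/3$ | 1:1 | $34$ |

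Under the averaged criterion of Theorem 3, the variance constant is 25 in all four ranges.

Constant variances can also produce infinitely many steps. Let $\sigma_1/\sigma_0$ be the golden ratio, so that $s=(\sqrt5-1)/2$. By convexity, the minimiser in (3) is one of the two Farey neighbours of $s$. The neighbours in $(0,1)$ are successively $1/2,2/3,3/5,5/8,\ldots$. Each more than halves the previous error, while $\pi(1-\pi)$ stays in $[2/9,1/4]$. Hence $V_k<V_{k-1}$ exactly when $k\ge3$ is a Fibonacci number.

If $\sigma_0=\sigma_1$, all the $V_k$ coincide. Pairs then attain the Neyman bound for every $r\ll n^{4/(d+2)}$.

## 4 Conclusions

Under Assumption 1, a guarantee for the realised working sample turns an observational database into a block design. The budget determines the largest available block, and the efficiency bound is Neyman's with the treated share restricted to the corresponding Farey fractions. Relative to randomised selection, the variance loss on step $k$ is at most $k/(k-1)$.

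The analysis has several limitations. It assumes Gaussian errors with known variances, strict overlap and a fixed dimension, and it excludes outcome-dependent selection. The budget counts outcomes, and we make no claim about the cost of finding an optimal sample. The results are first-order limits, so neighbouring transitions may overlap at moderate $n$.

Two extensions remain open. With several treatment arms, the cluster count suggests a connection with incomplete block designs. With a smoother baseline, errors from different clusters can cancel, and we do not know the resulting bound.

## Appendix A. Technical Details

Constants $C$ do not depend on $n$ or $r$, and $[x]$ denotes the point mass at $x$. We use three facts repeatedly.

First, a Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant (McShane, 1934).

Second, for $t\ge0$ and $a+b\le k$,
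$$\min_{g\in[-t,0]}\left\{\frac{a(g+t)^2}{\sigma_1^2(x)}+\frac{bg^2}{\sigma_0^2(x)}\right\}=\frac{t^2}{\sigma_1^2(x)/a+\sigma_0^2(x)/b}\le\frac{(a+b)t^2}{c_k^2(x)}, \tag{6}$$
where the minimum is zero if $ab=0$.

Third, fix $T$ and join any two of the $n$ units that lie within distance $Tr^{-1/2}$. Let $M_k$ count the units in components of size greater than $k$. Each belongs to a connected set of $k+1$ units. Summing over spanning trees gives
$$EM_k\le Cn^{k+1}r^{-kd/2}=Cr\Lambda_{k+1}. \tag{7}$$

### A.1 Proof of Lemma 1

(a) Suppose (1) holds with $\ell<\theta_n(f)$. Since $-f\in\mathcal F$, we have $P_f(\hat\theta\le0)+P_{-f}(\hat\theta>0)\le\alpha$. By the Neyman–Pearson lemma this sum is at least $2\Phi(-\|f\|_{\mathcal S})>\alpha$, a contradiction.

(b) The submodel $\{\varrho f:|\varrho|\le U\}$ has Fisher information $\|f\|_{\mathcal S}^2$. The squared-cosine prior on $[-U,U]$ has information less than $10/U^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\varrho$ below by the reciprocal of their sum.

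(c) A linear estimator is Gaussian, and its variance does not depend on $f$. ∎

### A.2 Proof of Proposition 1

With $\pi=a/(a+b)$, the expression in (2) equals $(\sigma_0+\sigma_1)^2\{s^2/\pi+(1-s)^2/(1-\pi)\}$. This gives the identity in (3).

Some $\pi\in\{1/k,\ldots,(k-1)/k\}$ has $|s-\pi|\le1/k$, and each has $\pi(1-\pi)\ge(k-1)/k^2$. This gives the inequality. Constant variances with $s\to0$ show that it is sharp.

If $s(x)$ has reduced denominator $k$, then $c_k<c_{k-1}$ near $x$, so $V_k<V_{k-1}$. A nonconstant $s$ covers an interval of some length $\epsilon>0$. By Möbius inversion, that interval contains $\epsilon\varphi(k)+O(\sqrt k)$ reduced fractions of denominator $k$, where $\varphi$ is Euler's function. This number is positive for all large $k$. ∎

### A.3 Block Sums and Calibration

We use tight blocks and, later, a second family called *scarce blocks*. In both families a candidate is a tuple or set of boundedly many indices. Its acceptance depends only on its own covariates, treatments and independent coin, through a rule that ignores the index values. Sums over $B$ run over accepted blocks.

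Let $N$ count the accepted blocks. Let $N'$ count the ordered pairs of distinct accepted blocks that share a unit.

**Lemma 2.** Suppose $EN+EN'=O(r)$. Let $\xi_B$ be a Hilbert-space-valued function of the covariates and treatments in $B$, with $\|\xi_B\|\le1$. Then $E\|\sum_B\xi_B-E\sum_B\xi_B\|^2\le Cr$, with $C$ independent of $\xi$.

*Proof.* Disjoint candidates are independent. The left side is therefore at most
$$EN+EN'+\sum_{\text{candidates }B\cap B'\ne\emptyset}P(B\text{ accepted})\,P(B'\text{ accepted}).$$
Candidates of a given family and size have equal acceptance probabilities. A fraction $O(1/n)$ of them meet a given block. The last sum is thus $O(r^2/n)=O(r)$. ∎

For tight blocks, Assumption 1(i) gives $\eta_n(x)\ge C^{-1}n^j\delta^{d(j-1)}$, where $j=j(x)$. Provided the acceptance probabilities are at most one, the anchors $x_B$ have intensity exactly $ru(x)/j(x)$.

Condition on the data and coin of an accepted block $B$ from either family. There are $O(n^{j-l})$ other tight candidates of size $j$ that share exactly $l\ge1$ units with $B$. Each is eligible with probability $O(\delta^{d(j-l)})$. It is then accepted with probability $O\{r/(n^j\delta^{d(j-1)})\}$. The expected number of accepted ones is therefore
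$$O\{r/(n^l\delta^{d(l-1)})\}. \tag{8}$$

If $r\ll n^{\rho_k}$, then $\Lambda_l\to\infty$ for all $l\le k$. We can then choose $\delta$ so that
$$\sqrt r\,\delta\to0,\qquad n^l\delta^{d(l-1)}/r\to\infty\quad(1\le l\le k). \tag{9}$$
Under (9) the acceptance probabilities tend to zero, and the tight blocks have $EN'=o(r)$.

Uniform continuity gives $\mathrm{Var}_f(D_B)=c_k^2(x_B)/j(x_B)+o(1)$. Whenever Lemma 2 applies and $q_n$ is uniformly bounded, it follows that
$$\frac1r\sum_{\rm tight}|B|\overset p\to\int u,\qquad r\,\mathrm{Var}_f\Big(\sum_{\rm tight}\beta_BD_B\Big)=\int\frac{c_k^2q_n^2}{u}+O(N'/r)+o_P(1). \tag{10}$$
Here $N'$ need only count intersections between tight blocks.

**Lemma 3 (Calibration).** Let $r=o(n)$ and $\delta\le r^{-1/2}$, and suppose the two families together satisfy the hypothesis of Lemma 2. Let the scarce blocks, if any, carry unit weights $\omega_{B,i}=O(1/r)$ determined by their own covariates and treatments. Suppose $E\sum_{\rm scarce}\sum_{i\in B}\omega_{B,i}W_i[X_i]$ has a uniformly bounded density $\nu_n$. Use $q_n=p-\nu_n$ in (4), and suppose $\sqrt r\,\delta\int|q_n|\to0$.

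Then there are outcome-blind corrections with $\max_B|\beta'_B|=o_P(1/r)$ such that
$$\hat\theta=\sum_{\rm scarce}\sum_{i\in B}\omega_{B,i}Y_i+\sum_{\rm tight}(\beta_B+\beta_B')D_B$$
has worst-case absolute bias at most
$$\sum_{\rm scarce}\ \sup_{\mathrm{Lip}(m)\le L}\Big|\sum_{i\in B}\omega_{B,i}m(X_i)\Big|+o_P(r^{-1/2}).$$
The corrections change the standard deviation by $o_P(r^{-1/2})$.

*Proof.* The signed measure
$$\Delta=\sum_{\rm scarce}\sum_{i\in B}\omega_{B,i}W_i[X_i]+\sum_{\rm tight}\beta_B[x_B]-p\,dx$$
has mean zero. Fix $\epsilon>0$. Partition $[0,1]^d$ into finitely many cubes $Q$ on which $x\mapsto\mathcal K(x,\cdot)$ varies by at most $\epsilon$ in $\mathcal H$.

Let $N_Q$ count the tight anchors in $Q$. By Lemma 2, $N_Q/r$ has a positive limit in probability and $\Delta(Q)=O_P(r^{-1/2})$. For $x_B\in Q$, set $\beta'_B=-\Delta(Q)/N_Q=O_P(r^{-3/2})$. Put $\Delta'=\sum\beta_B'[x_B]$.

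For $x\in Q$, let $\phi(x)$ be $\mathcal K(x,\cdot)$ minus its average under the density proportional to $u/j$ on $Q$. Then $\|\phi(x)\|_{\mathcal H}\le\epsilon$. When every $N_Q$ is positive, $\Delta+\Delta'$ gives each cube zero mass. The reproducing property then yields
$$\sup_{\|\tau\|_{\mathcal H}\le H}\Big|\int\tau\,d(\Delta+\Delta')\Big|\le H\Big\|\int\phi\,d\Delta\Big\|+H\Big\|\int\phi\,d\Delta'\Big\|. \tag{11}$$
By Lemma 2, the first norm has second moment at most $C\epsilon^2/r$, with $C$ independent of $\epsilon$. Each sum $\sum_{x_B\in Q}\phi(x_B)$ has mean zero and is $O_P(\sqrt r)$, so the second norm is $O_P(1/r)$. Letting $\epsilon\to0$ slowly makes (11) of order $o_P(r^{-1/2})$ and keeps $\max|\beta_B'|=o_P(1/r)$.

Next, $|E_fD_B-\tau(x_B)|\le(2L+H)\delta$ and $E\sum|\beta_B|=\int|q_n|$. The errors within tight blocks therefore total $o_P(r^{-1/2})$. Replacing $\int\tau p$ by $\theta_n$ costs $O_P(n^{-1/2})$. This proves the bias bound.

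Finally, $\mathrm{Var}_f(\sum\beta'_BD_B)\le C(N+N')\max|\beta_B'|^2=o_P(1/r)$. ∎

### A.4 Proof of Theorem 1

*Upper bound.* Suppose only that $r\ll n^{\rho_k}$. Use tight blocks of order $k$ with $\delta$ as in (9), $q_n=p$, and $u=(1-\epsilon)c_kp/\sqrt{V_k}$.

By (10), their union has at most $r$ units with probability tending to one. By (10) and Lemma 3, the calibrated estimator has worst-case bias $o_P(r^{-1/2})$ and variance $\{V_k/(1-\epsilon)+o_P(1)\}/r$. Apply Lemma 1(c) and let $\epsilon\to0$ slowly. If $r\ll n^{\rho_k}$ for every $k$, also let $k\to\infty$ slowly and use (3).

*Lower bound on a step.* Suppose $\Lambda_{k+1}\to0$. Fix $U\ge z$, and choose $t\in\mathcal H_0$ with $(1-\epsilon)c_k\le t\le c_k$. Put $T=U\|t\|_\infty/L$. Given any $\mathcal S$ with $|\mathcal S|\le r$, join two of its units when they lie within distance $Tr^{-1/2}$.

On a component with at most $k$ units and centroid $x$, let $g$ be the constant that minimises (6) for the value $t(x)$. On larger components put $g=0$. All values of $g$ lie in $[-\|t\|_\infty,0]$, and distinct components are more than $Tr^{-1/2}$ apart. Hence $Ur^{-1/2}g$ is $L$-Lipschitz on the selected points. After extension, $f=r^{-1/2}(g,t)$ satisfies $Uf\in\mathcal F$ for large $r$.

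By (6) and uniform continuity, each small component contributes at most $1+o(1)$ times its size to $r\|f\|_{\mathcal S}^2$. The large components contain at most $M_k$ units. By (7), uniformly in $\mathcal S$,
$$\|f\|_{\mathcal S}^2\le1+o(1)+CM_k/r=1+o_P(1),\qquad \sqrt r\,\theta_n(f)\ge(1-\epsilon)\sqrt{V_k}-o_P(1).$$
Apply Lemma 1(a) to $(1-\epsilon)zf$ and Lemma 1(b) to $f$. Then let $U\to\infty$ and $\epsilon\to0$.

*The Neyman lower bound.* By uniform approximation, choose a Lipschitz $g$ and $t\in\mathcal H_0$ such that
$$|g|\le\sigma_0,\qquad |g+t|\le\sigma_1,\qquad t\ge(1-\epsilon)(\sigma_0+\sigma_1). \tag{12}$$
Then $f=r^{-1/2}(g,t)$ has $\|f\|_{\mathcal S}\le1$ for every $|\mathcal S|\le r$. For each fixed $U$, eventually $Uf\in\mathcal F$. The same argument gives the lower bounds with $V_\infty$, at every budget. ∎

### A.5 The Variational Problem

In a weighted Euclidean norm, $J$ is the squared distance from $-tw$ to the closed, convex, symmetric set $\Gamma(y)$. The nearest point $g^*$ is unique. It lies in $[-t,0]^k$, because clipping to that interval preserves the constraints and does not increase the objective.

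Put $\zeta_j=(g_j^*+w_jt)/\sigma_{w_j}^2(x)$. Lipschitz extension shows that $\Gamma(y)$ is continuous in $y$ for the Hausdorff distance. Hence $J$ and $\zeta$ are continuous in $(x,t,y)$.

**Lemma 4.**

(a) As a function of $t$, $J$ is nondecreasing, convex and continuously differentiable. It is strictly convex where it is positive. Moreover,
$$\partial_tJ=2\sum_jw_j\zeta_j,\qquad \sum_j\sigma^2_{w_j}\zeta_j^2=J,\qquad \sup_{g\in\Gamma(y)}\Big|\sum_j\zeta_jg_j\Big|=t\sum_jw_j\zeta_j-J. \tag{13}$$

(b) Suppose $k=2$ or $t\le c_{k-1}(x)\sqrt\mu$. If $J>k\mu$, then $y$ has diameter at most $kt/L$.

(c) For $\mu>0$, the set $\{J=k\mu\}$ is $\Pi_x$-null. For $k=2$,
$$J=\mathbf 1\{w_1\ne w_2\}\,(t-L|y_1-y_2|)_+^2/v(x).$$

*Proof.* (a) The distance $\sqrt J$ is convex in $t$ and vanishes at zero, so it is strictly increasing where positive. This gives the monotonicity and convexity claims. The first identity is the derivative of a squared distance to a convex set, and the second is immediate.

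The projection inequality gives $\sum\zeta_j(g_j-g_j^*)\ge0$ on $\Gamma(y)$. By symmetry, the supremum in (13) equals $-\sum\zeta_jg_j^*=t\sum w_j\zeta_j-J$.

(b) If the diameter is larger, the graph joining points within distance $t/L$ is disconnected. Use the constant from (6) on each component. This vector belongs to $\Gamma(y)$. It gives $J=0$ if $k=2$, and $J\le kt^2/c_{k-1}^2\le k\mu$ if $k\ge3$.

(c) Fix $y$ with distinct points. Since $\Gamma(\varrho y)=\varrho\Gamma(y)$, the value of $J$ at $\varrho y$ is convex and nonincreasing in $\varrho>0$. It vanishes for large $\varrho$, so it takes each positive value at most once. Polar coordinates give the first claim. The second follows by direct minimisation. ∎

For $(t,\mu)\in\mathcal D_k$ with $t$ continuous, evaluate $J$ and $\zeta$ at $t(x)$ and define
$$A(x)=\lambda\int_{J>k\mu}\sum_jw_j\zeta_j\,d\Pi_x,\qquad \bar J=\lambda\int\!\!\int_{J>k\mu}J\,d\Pi_x\,dx,\qquad \bar N=k\lambda\int\Pi_x(J>k\mu)\,dx.$$

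**Lemma 5.** The maximum in (5) is attained at a pair $(t,\mu)$ with $t$ continuous and positive. There is $\gamma>0$ such that $q=p-\gamma A$ satisfies
$$q\ge0,\qquad \bar N\le1,\qquad \bar J+\mu(1-\bar N)=z^2,\qquad \int tq=\gamma\mu(1-\bar N). \tag{14}$$
If $k=2$, then $q=0$. If $k\ge3$, then $\mu>0$, and $q=0$ wherever $t<c_{k-1}\sqrt\mu$.

*Proof.* Write $\Psi(x,t,\mu)=\int(J-k\mu)_+\,d\Pi_x$. On the allowed range it is convex in $(t,\mu)$ and, by Lemma 4(b), jointly continuous.

*Existence.* Feasible pairs have $\mu\le z^2$. For $k\ge3$ this bounds $t$. For $k=2$ and bounded $\mu$, integration over $|y_2|\le t/(2L)$ gives $\Psi\ge C^{-1}t^{d+2}-C$. The feasible set is thus bounded in $L^2\times\mathbb R$. It is convex, and it is closed by Fatou's lemma. It is therefore weakly compact, and a maximiser exists.

Since $F(0,0)=0$ and $F$ is convex, a small multiple of any member of $\mathcal D_k$ is feasible. The maximum is hence positive, which forces $\mu>0$ when $k\ge3$.

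*The multiplier.* The convex constraint holds strictly at $(0,0)$. The Lagrange multiplier theorem (Luenberger, 1969, Section 8.3) therefore gives $\gamma\ge0$ such that the maximiser also maximises $2\int tp-\gamma F$ over $\mathcal D_k$, with $\gamma(F-z^2)=0$. The objective $\int tp$ is unbounded on $\mathcal D_k$, so $\gamma>0$. Thus $F=z^2$, which is the third relation in (14).

*Continuity.* For this $\mu$, consider the function $t\mapsto2tp(x)-\gamma\lambda\Psi(x,t,\mu)$ on its allowed interval. It is concave, strictly increasing where $\Psi=0$, and strictly concave where $\Psi>0$. Its maximiser is unique and uniformly bounded, hence continuous in $x$. The optimal function $t$ agrees with it almost everywhere, and we take this version.

*First-order conditions.* Lemma 4(b,c) and dominated convergence justify differentiation under the integrals. When $k=2$ and $\mu=0$, we use the explicit formula for $J$.

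The derivative of the pointwise objective is $2p(x)>0$ at zero, so $t(x)>0$. At $t(x)$ the derivative is $2q(x)$. Hence $q\ge0$, with equality unless the upper constraint binds.

Increasing $\mu$ stays within $\mathcal D_k$. The right derivative $\partial_\mu F=1-\bar N$ must therefore be nonnegative.

Finally, the path $(\varrho t,\varrho^2\mu)$ stays within $\mathcal D_k$. Differentiating at $\varrho=1$ gives $\int tp=\gamma\{\int tA+\mu(1-\bar N)\}$, which is the last relation. ∎

### A.6 Proof of Theorem 2

Here $r\asymp n^{\rho_k}$. Thus $r=o(n)$, $nr^{-d/2}\to0$, $\Lambda_{k+1}\to0$ and $r\ll n^{\rho_{k-1}}$.

*Scarce blocks.* Let $(t,\mu)\in\mathcal D_k$ with $t$ continuous and positive. For a set $B$ of $k$ units with centroid $x$, let $J_B$ and $\zeta_{B,i}$ be the values of $J$ and $\zeta$ at $(x,t(x);W_B,\sqrt rX_B)$. If $J_B>k\mu$, accept $B$ with a fixed probability $\vartheta\in(0,1]$.

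Accepted blocks have diameter $O(r^{-1/2})$ by Lemma 4(b). Therefore
$$EN=O(r),\qquad EN'=O\Big\{r\sum_{l=1}^{k-1}(nr^{-d/2})^{k-l}\Big\}=o(r).$$
Let $\phi(x;w,y)$ be continuous and invariant under translation of $y$ and relabelling of the units. Write $\phi_B$ for its value at $B$. Then
$$\frac1r\sum_{\rm scarce}\phi_B\overset p\to\vartheta\lambda\int\!\!\int_{J>k\mu}\phi\,d\Pi_x\,dx. \tag{15}$$

To compute the mean, put the first unit at $x$ and the others at $x+y_j/\sqrt r$. The resulting factor $r^{-1}\binom nk r^{-(k-1)d/2}$ tends to $\lambda/k!$. The integrand is bounded and has bounded support. By Lemma 4(c), it converges for interior $x$ and almost every $y$. Lemma 2 controls the variance, which proves (15).

Apply the same substitution with each unit in turn placed at $x$. It shows that $r^{-1}E\sum_B\sum_{i\in B}W_i\zeta_{B,i}[X_i]$ has a uniformly bounded density $\vartheta A_n$, with $A_n\to A$ in the interior of the cube.

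*Lower bound.* Let $(t^*,\mu^*)$ be a maximiser with $t^*$ continuous and positive. Choose $t\in\mathcal H_0$ with $(1-2\epsilon)t^*\le t\le(1-\epsilon)t^*$, and put $\mu=(1-\epsilon)\mu^*$. Then $(t,\mu)\in\mathcal D_k$. Monotonicity in $t$ and convexity give $F(t,\mu)\le(1-\epsilon)z^2$.

Given $\mathcal S$, form the graph of Appendix A.4 with $T=\|t\|_\infty/L$. Define $g$ on each component as follows:

- with fewer than $k$ units, use the constant from (6);
- with exactly $k$ units, use the minimiser $g^*$ that defines $J_B$;
- with more than $k$ units, use zero.

As before, $r^{-1/2}g$ has an $L$-Lipschitz extension, and $f=r^{-1/2}(g,t)\in\mathcal F$ for large $r$.

Let $M'$ count the non-isolated units of $\mathcal S$. Isolated units contribute exactly zero to $\|f\|_{\mathcal S}^2$. By (6), and because $J_B\le k\mu+(J_B-k\mu)_+$,
$$\|f\|_{\mathcal S}^2\le\frac{\mu|\mathcal S|}r+\frac1r\sum_{\text{all }k\text{-sets }B}(J_B-k\mu)_++\frac{CM_k+o(1)M'}r. \tag{16}$$
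For $|\mathcal S|\le r$, (7) and (15) with $\vartheta=1$ bound this by $F(t,\mu)+o_P(1)$, uniformly in $\mathcal S$. Lemma 1(a) gives $\sqrt r\,\ell_{n,r}\ge(1-2\epsilon)G_k(\lambda)-o_P(1)$.

*Upper bound.* Take $(t,\mu)$, $\gamma$ and $q$ from Lemma 5, and put $\vartheta=1/(1+2\epsilon)$. Give the scarce blocks the weights $\omega_{B,i}=\gamma\zeta_{B,i}/(\vartheta r)$. In Lemma 3 we then have $q_n=p-\gamma A_n$, which converges to $q$ boundedly and almost everywhere. Add tight blocks with budget density $u=\vartheta(u_0+\epsilon)$, chosen as follows.

If $k\ge3$, use order $k-1$, a radius satisfying (9) for that order, and $u_0=c_{k-1}q/(\gamma\sqrt\mu)$. Since $t=c_{k-1}\sqrt\mu$ wherever $q>0$, (14) gives
$$\int u_0=1-\bar N,\qquad \int\frac{c_{k-1}^2q^2}{u}\le\frac\gamma\vartheta\int tq=\frac{\gamma^2\mu(1-\bar N)}\vartheta. \tag{17}$$
By (8), the expected number of intersections across both families is $o(r)$. The variances of the two parts of the estimator therefore add, up to $o_P(1/r)$.

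If $k=2$, use order 2, $\delta=r^{-1/2}$ and $u_0=0$. The acceptance probabilities are at most $C\epsilon/\lambda$, which is below one for small $\epsilon$. By (8), the expected number of intersections is $O(r)$. Two distinct tight pairs share at most one unit, so their intersections number $o_P(r)$. Since $q=0$, (10) shows that the tight part has standard deviation $o_P(r^{-1/2})$.

In both cases $\sqrt r\,\delta\int|q_n|\to0$, so Lemma 3 applies. By (10) and (15), the union $\mathcal S$ of all accepted blocks satisfies
$$\frac{|\mathcal S|}r\le\vartheta\Big(\bar N+\int u_0+\epsilon\Big)+o_P(1)\le\frac{1+\epsilon}{1+2\epsilon}+o_P(1).$$

By (13) and (15), the scarce part has variance $\{\gamma^2\bar J/\vartheta+o_P(1)\}/r$. Together with (14) and (17), this gives
$$r\,\mathrm{sd}^2\le\gamma^2\{\bar J+\mu(1-\bar N)\}/\vartheta+o_P(1)=\gamma^2z^2/\vartheta+o_P(1).$$

If $m$ is $L$-Lipschitz, the vector $(\sqrt r\,m(X_i))_{i\in B}$ belongs to $\Gamma(\sqrt rX_B)$. By Lemma 3 and (13)–(15), the worst-case bias satisfies
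$$\sqrt r\,\mathrm b\le\gamma\Big(\int tA-\bar J\Big)+o_P(1)=\int tp-\gamma z^2+o_P(1).$$
Lemma 1(c) now yields
$$\sqrt r\,\ell_{n,r}\le G_k(\lambda)+\gamma z^2(\sqrt{1+2\epsilon}-1)+o_P(1).$$
Letting $\epsilon\to0$ proves (5).

*The two ends.* Monotonicity of $G_k$ is immediate from (5). Let $\lambda_j\to\infty$. For each $j$, choose $(n,r)$ so large that $r\ge j$, $|\Lambda_k/\lambda_j-1|<1/j$, $\Lambda_{k+1}<1/j$, and
$$P\{|\sqrt r\,\ell_{n,r}-G_k(\lambda_j)|>1/j\}<1/j.$$
Theorem 1 applies along this sequence, so $G_k(\lambda_j)\to z\sqrt{V_k}$. For $\lambda_j\to0$ and $k\ge3$, also require $\Lambda_{k-1}>j$ and argue in the same way. ∎

### A.7 Proof of Corollary 1

Suppose first that $\Lambda_2\to\lambda\in(0,\infty)$. Put $K_0=2\kappa_d/\{(d+1)(d+2)L^d\}$. We have $\int(t-L|y|)_+^2\,dy=K_0t^{d+2}$ and $p_0p_1/v=ph^{-d-1}$. Hence
$$F(t,0)=\lambda K_0\int p\,h^{-d-1}t^{d+2}.$$
Take $t=\varrho h$, where $\lambda K_0\varrho^{d+2}Eh=z^2$. At $(t,0)$ we have $F=z^2$, the function $A$ is a positive multiple of $p$, and
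$$\int tp=\varrho\,Eh=\lim\sqrt r\,\ell_n^*,\qquad \bar N=\frac{2\lambda\kappa_d}{L^d}\int p_0p_1t^d=\frac{(d+1)(d+2)z^2E(v/h)}{\varrho^2Eh}=\lim\frac{r_n^*}r.$$

For any $(t',\mu')$, restrict the integral defining $F(t',\mu')$ to the set where $J$ is positive at $t$. Convexity of $J$ then gives
$$F(t',\mu')\ge z^2+2\int A(t'-t)+(1-\bar N)\mu'.$$
If $\bar N\le1$, every feasible $t'$ therefore has $\int t'p\le\int tp$. So $(t,0)$ is optimal, and $\ell_{n,r}/\ell_n^*\overset p\to1$.

If $\bar N>1$, then $F(t,\mu')<z^2$ for small $\mu'>0$, and a larger multiple of $t$ is feasible. The limit of $\ell_{n,r}/\ell_n^*$ then exceeds one.

Finally, take $r=\lceil r_n^*\rceil$ and apply (16) with $\mu=0$ and $\mathcal S=\{1,\ldots,n\}$. Here $M'=M_1=O_P(r)$ by (7), so the same lower bound holds for the full data. Thus $\ell_{n,n}/\ell_n^*\overset p\to1$. Monotonicity of $\ell_{n,r}$ in $r$ gives the stated equivalence. ∎

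### A.8 Proof of Theorem 3

The function $f$ built from (12) does not depend on $\mathcal S$. The testing inequality in Lemma 1(a) can therefore be averaged over the selection. This proves the lower bound.

For the upper bound, choose $r'$ with $r\ll r'\ll n^{\rho_2}$. Construct the calibrated tight pairs of Appendix A.4 for budget $r'$, without reading any outcomes. Condition on them. Their corrected weights $\bar\beta_B$ are positive with probability tending to one. The estimator $\sum\bar\beta_BD_B=\sum\omega_iY_i$ has worst-case bias and standard deviation $o_P(r^{-1/2})$.

Partition $[0,1]^d$ into cubes $Q$ of diameter at most $\epsilon$. Put $\bar\beta(Q)=\sum_{x_B\in Q}\bar\beta_B$, which converges in probability to $\int_Qp$. For each $Q$ and arm $w$, make
$$N_{Q,w}=\Big\lfloor rV_\infty^{-1/2}\int_Q\sigma_wp\Big\rfloor$$
independent draws from the pairs anchored in $Q$, with probabilities $\bar\beta_B/\bar\beta(Q)$. Read only the arm-$w$ member of each drawn pair. This uses at most $r$ outcomes. Let $\bar Y_{Q,w}$ be the resulting means, and set
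$$\tilde\theta=\sum_Q\bar\beta(Q)(\bar Y_{Q,1}-\bar Y_{Q,0}).$$

Given the draws, $\tilde\theta$ is normal with some mean $\bar\theta_f$ and variance $\varsigma^2$. Over the draws, $\bar\theta_f$ has expectation $E_f\sum\omega_iY_i=\theta_n+o_P(r^{-1/2})$. By the Lipschitz conditions, its variance is at most $\{C\epsilon^2+o_P(1)\}/r$. Both statements are uniform in $f$, and $C$ does not depend on $\epsilon$.

The individual draws contribute at most $\{V_\infty+\chi(\epsilon)+o_P(1)\}/r$ to $\varsigma^2$, where $\chi(\epsilon)\to0$ by uniform continuity. Repeated draws of a unit add a nonnegative term. The draws are independent, and their expected weights on unit $i$ have one sign and sum to $\omega_i$. The expectation of this term is thus at most $\sum\omega_i^2\sigma^2_{W_i}(X_i)=o_P(1/r)$.

Fix $\varrho>0$ and take $\ell=(z\sqrt{V_\infty}+2\varrho)/\sqrt r$. Chebyshev's and Markov's inequalities bound each averaged tail probability, uniformly in $f$, by
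$$\Phi\left(-\frac{z\sqrt{V_\infty}+\varrho}{\sqrt{V_\infty+\chi(\epsilon)+\epsilon}}\right)+\frac{C\epsilon^2}{\varrho^2}+o_P(1).$$
For small $\epsilon$, this is below $\alpha/2$ with probability tending to one. Let $\varrho\to0$. ∎

### A.9 Proof of Proposition 2

Put $r_p=r/2$. UD-DML uses a lattice $(u_{jl})$, with $j\le r_p$ and $l\le d$, chosen from at most $r_p$ possibilities. Each lattice coordinate runs through the values $(i-1/2)/r_p$.

Let $\Omega$ be the standardising and rotating matrix, with rows $\omega_l$. With probability tending to one, $\Omega$ belongs to a fixed compact set of invertible matrices. In the original coordinates, anchor $j$ is
$$x_j=\Omega^{-1}\big(\hat Q_{\omega_l}(u_{jl})\big)_{l\le d},$$
where $\hat Q_\omega$ is the empirical quantile function of $\omega^\top X$. The matching distances are $|\Omega(X_i-x_j)|$.

Call an anchor *central* if all its $u_{jl}$ lie in $[1/(8d),1-1/(8d)]$. For large $r$, at least $r_p/2$ anchors are central.

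Half-spaces form a Vapnik–Chervonenkis class. The empirical distribution functions of $\omega^\top X$ are therefore uniformly within $O_P(n^{-1/2})$ of the true ones. Between the quantiles of orders $1/(16d)$ and $1-1/(16d)$, their densities are uniformly bounded below. Indeed, both sides of the corresponding hyperplane have volume bounded below, so the relative isoperimetric inequality in the cube bounds the area of the section below.

Replacing $\hat Q_\omega$ by the population quantile function $Q_\omega$ thus moves the central anchors by $O_P(n^{-1/2})$, uniformly. Also $|Q_\omega-Q_{\omega'}|\le\sqrt d\,|\omega-\omega'|$. Round $\Omega$ to an $n^{-1}$-net. Since $d\ge3$, the central anchors then lie within $o_P(n^{-1/d})$ of those of one of $n^{O(1)}$ deterministic skeletons.

For each such skeleton, the number of units within $\epsilon n^{-1/d}$ of its points is binomial with mean at most $C\epsilon^dr_p$. It reaches $r_p/2$ with probability at most $(6C\epsilon^d)^{r_p/2}$, which is below $2^{-r_p}$ for small $\epsilon$. Because $r/\log n\to\infty$, a union bound excludes this event for all these skeletons.

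The central anchors have at least $r_p/2$ distinct matches in each arm. With probability tending to one, some match in each arm is therefore farther than $\epsilon n^{-1/d}/2$ from its anchor. The singular values of $\Omega$ are bounded below, which proves the claim. ∎

### A.10 The Mixture Kernel

The mixture kernel is the product over coordinates of
$$\kappa(x,y)=\tfrac{15}8-\tfrac14|x-\tfrac12|-\tfrac14|y-\tfrac12|-\tfrac34|x-y|+\tfrac12(x-y)^2.$$
Suppose a signed measure $\nu$ on $[0,1]$, with total mass $c$, satisfies $\int\kappa(x,y)\,d\nu(y)=0$ for every $x$.

Differentiating twice in the sense of distributions gives $\nu=\tfrac23c\,dy-\tfrac13c\,[\tfrac12]$ on $(0,1)$. The endpoints therefore carry total mass $2c/3$. Evaluation at $x=1/2$ gives $107c/72=0$. Hence $\nu$ is a multiple of $[0]-[1]$, and evaluation at $x=0$ shows that $\nu=0$.

By the Hahn–Banach theorem, the functions $\kappa(x,\cdot)$ span a dense subspace of $C([0,1])$. Their products are Lipschitz members of $\mathcal H$, and they span a dense subspace of $C([0,1]^d)$. The kernel thus satisfies Assumption 1(iii). ∎
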